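# Optimal Regret for Safe Linear Bandits Under Arbitrary Constraint Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In a safe linear bandit, the learner maximizes an unknown linear reward while keeping an unknown linear image of each action inside a given constraint set. Hutchinson, Zibaie, Pedarsani and Alizadeh proved $\tilde{\mathcal O}(d\sqrt T/\bar r)$ regret when this set is a union of convex pieces that all contain a ball of radius $\bar r$ about the origin. We remove that condition. We first give a safe algorithm whose regret depends only on the room available along one path to the optimal action. We then determine the minimax regret of each compact constraint set containing the origin, provided the bound on the constraint matrix is large enough to cover the set. If the set is star-convex, the minimax regret is $\tilde\Theta(T\omega(d/\sqrt T))$ for an explicit geometric modulus $\omega$. Otherwise it is linear in $T$. In particular, the union-of-convex-sets condition is necessary for $\mathcal O(\sqrt T)$ worst-case regret. For each such star-convex set, we also determine the trade-off between worst-case regret and regret on easy instances.

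**INDEX TERMS** Minimax regret, non-convex constraints, safe bandit, stochastic linear bandit.

## I. INTRODUCTION

A safe linear bandit models repeated decisions under an uncertain constraint that must never be violated [2], [14], [16]. The learner chooses an action $x_t\in\mathbb R^d$, observes noisy versions of a reward $\theta^\top x_t$ and a response $Ax_t$, and must keep the response in a known set $\mathcal G_t$. In applications such as power networks, this set need not be convex.

Hutchinson, Zibaie, Pedarsani and Alizadeh [9] treated constraint sets that are unions of convex pieces, each containing $\bar r\mathbb B_\infty$. Their main result is that two algorithms, ROFUL and OptPess, are safe and have regret $\tilde{\mathcal O}(d\sqrt T/\bar r)$. This leaves two questions. What is the optimal regret for a set that fails their condition? And must the learner pay for the thinnest piece when the optimal action lies in a wide one?

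We answer both questions (see Table 1).

- Theorem 1 gives a regret bound with no convexity assumption of any kind. It recovers the rate of [9], and it replaces $\bar r$ by a radius $\rho$ attached to the optimal action (Corollary 1).
- Theorem 2 determines the minimax regret separately for each compact set $\mathcal G$. For star-convex sets, the bounds match in $d$ and $T$ up to logarithmic factors that do not depend on $\mathcal G$.
- Theorem 3 shows that, for each such star-convex set, tuning our algorithm traces the optimal trade-off between easy and worst-case instances.

**TABLE 1.** Summary of regret bounds, with norm bounds and noise levels equal to one. The parameter $r_0>0$ is free, and $\rho$ need not be known. In the last two rows, $\mathbf 0\in\mathcal G\subseteq\frac12\mathbb B_\infty$.

| Constraint set | Bound in [9] | This paper |
|---|---|---|
| union of convex sets (so $\rho\ge\bar r$) | $\tilde{\mathcal O}(d\sqrt T/\bar r)$ | $\tilde{\mathcal O}(d\sqrt T(1/r_0+r_0/\rho^2))$ |
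| any closed set, when $\rho>0$ | none in general | $\tilde{\mathcal O}(d\sqrt T(1/r_0+r_0/\rho^2))$ |
| each compact star-convex set | none in general | $\tilde\Theta(T\omega(d/\sqrt T))$ |
| each other compact set | none | $\Theta(T)$ |

### A. RELATED WORK

We group the closest work into (1) bandits with round-wise constraints, (2) safe learning with general geometry, and (3) the sources of our techniques.

#### 1) BANDITS WITH ROUND-WISE CONSTRAINTS

For linear constraints, $\sqrt T$ regret has been obtained by enlarging the exploration bonus [14], [15], [16] and by shrinking an optimistic or sampled action toward a safe one [5], [8]. Convex constraint sets were treated in [8], and unions of convex sets in [9]. The lower bounds in [4], [15], [16] concern linear constraints. To our knowledge, no earlier result gives the optimal rate for a prescribed non-convex set.

#### 2) SAFE LEARNING WITH GENERAL GEOMETRY

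The *sharpness* of [7] is the Hausdorff distance between a set and its erosion. It was used there to prove $\tilde{\mathcal O}(T^{2/3})$ upper bounds, and our modulus is a radial counterpart of it. The work [17] allows feature sets that are not star-convex, under a linear constraint and a local regularity condition. For general constraint classes, [19] bounds regret by a quantity that offsets lost reward against confidence width. Its lower bound is asymptotic and concerns whether sublinear regret is possible, whereas ours gives the rate at each horizon. Our simplest lower bounds use the familiar change of measure by which safety in one model forces caution in a nearby model [4], [18].

#### 3) TECHNIQUES

Our algorithm is OptPess [9], [16] with a squared constraint bonus. Squared bonuses that give optimism up to an additive error appear, without constraints, under the name *quasi-optimism* [12], [22]. Our path condition is modeled on John domains [10]. The connection between star-convexity about a ball and Lipschitz radial functions is classical [20].

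Regret trade-offs are known for multi-armed bandits [11] and model selection [13], and we borrow the use of a default action from such arguments. Our lower bound also needs the optimal *value* of a linear bandit to be hard to test. Value estimation on the ball and the cube is studied in [23], which builds on the moment-matching priors of [3]. We need a separation that can be tuned over a wide range, and obtain it from a soft-covering argument in the style of [6].

### B. PAPER ORGANIZATION

Sections II and III describe the model, and Section IV collects our tools. Section V presents the algorithm and its regret bound. Section VI proves the matching lower bounds, with one lemma deferred to the Appendix.

### C. NOTATION

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, $\mathbb B_p$ for the closed unit $\ell_p$ ball, and $\oplus$ for the Minkowski sum. A set is *star-convex* if it contains $\alpha x$ whenever it contains $x$ and $\alpha\in[0,1]$. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d,n,T,1/\delta$. We set $\ell_d:=\log\log(16d)$.

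## II. PROBLEM SETUP

We use the model of [9]. At the start of round $t\in[T]$, the learner is shown sets $\mathcal X_t\subseteq\mathbb R^d$ and $\mathcal G_t\subseteq\mathbb R^n$, which may depend on the past. It plays $x_t\in\mathcal X_t$ and observes

$$y_t=\theta^\top x_t+\zeta_t,\qquad z_t=Ax_t+\eta_t,$$

where $\theta\in\mathbb R^d$ and $A\in\mathbb R^{n\times d}$ are unknown and $\zeta_t,\eta_t$ are noise. The feasible set is $\mathcal Y_t:=\{x\in\mathcal X_t:Ax\in\mathcal G_t\}$, and $x_t^\star$ denotes a maximizer of $\theta^\top x$ over it. Define

$$\operatorname{gap}_t(x):=\theta^\top(x_t^\star-x),\qquad R_T:=\sum_{t=1}^T\operatorname{gap}_t(x_t).$$

A run is *safe* if $x_t\in\mathcal Y_t$ for all $t$. Fix $\delta\in(0,1)$. An algorithm *attains* $R$ on an instance if, with probability at least $1-\delta$, its run is safe and $R_T\le R$. Algorithms may be randomized and know $T$ and $\delta$.

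## III. ASSUMPTIONS

The first two assumptions hold throughout. Their constants are positive and known to the learner.

*Assumption 1 (Boundedness and Feasible Origin):* Each $\mathcal X_t\subseteq D\mathbb B_2$ is compact, each $\mathcal G_t$ is closed, and both contain the origin. Also $\|\theta\|\le S_\theta$, and each row of $A$ has norm at most $S_A$. We write $H:=S_\theta D$.

*Assumption 2 (Subgaussian Noise):* Conditionally on the past, the current sets and $x_t$, the noise $\zeta_t$ is centered and $\sigma_r$-subgaussian, and each coordinate of $\eta_t$ is centered and $\sigma_c$-subgaussian.

As in [9], the coordinates of $\eta_t$ may be correlated. The analysis in [9] also requires the next two assumptions. We use them only where stated.

*Assumption 3 (Star-convex Actions):* Each $\mathcal X_t$ is star-convex.

*Assumption 4 (Union of Convex Sets):* For some $\bar r>0$, each $\mathcal G_t$ is a union of convex sets that all contain $\bar r\mathbb B_\infty$.

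## IV. PRELIMINARIES

We recall confidence bounds and pessimistic sets, and then introduce the modulus of a constraint set.

### A. CONFIDENCE BOUNDS

Let $\lambda:=\min(\sigma_r^2/S_\theta^2,\sigma_c^2/S_A^2)$ and

$$V_t:=\lambda I+\sum_{i<t}x_ix_i^\top,\qquad \hat\theta_t:=V_t^{-1}\sum_{i<t}x_iy_i,\qquad \hat A_t^\top:=V_t^{-1}\sum_{i<t}x_iz_i^\top .$$

Define

$$\Gamma:=d\log\Big(1+\frac{TD^2}{\lambda d}\Big),\qquad \beta:=1+\sqrt{\Gamma+2\log\frac{n+1}{\delta}},\qquad w_t(x):=\beta\|x\|_{V_t^{-1}}.$$

The following is the standard least-squares guarantee, with a union bound over $\theta$ and the rows of $A$.

*Lemma 1 (Theorem 2 and Lemmas 10 and 11 in [1]):* There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\in[T]$ and $x\in\mathbb R^d$,

$$|(\hat\theta_t-\theta)^\top x|\le\sigma_rw_t(x),\qquad \|(\hat A_t-A)x\|_\infty\le\sigma_cw_t(x).\tag{1}$$

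Moreover, $\sum_{t=1}^T\min(1,\|x_t\|^2_{V_t^{-1}})\le2\Gamma$ always holds.

We abbreviate

$$\tilde d:=\beta\sqrt{8\Gamma}=\tilde{\mathcal O}(d),\qquad R^0:=4H\Gamma+\sigma_r\tilde d\sqrt T .$$

The term $R^0$ is the usual regret bound of an unconstrained linear bandit. It does not depend on the constraint sets.

### B. PESSIMISTIC SETS

The pessimistic set is

$$\mathcal Y_t^p:=\{x\in\mathcal X_t:\hat A_tx+\sigma_cw_t(x)\mathbb B_\infty\subseteq\mathcal G_t\}.$$

It is compact, contains the origin, and lies in $\mathcal Y_t$ on $\mathcal E$. For $x\in\mathcal Y_t$, define the *clearance*

$$c_t(x):=\sup\{s\ge0:Ax+s\mathbb B_\infty\subseteq\mathcal G_t\}.$$

This is the $\ell_\infty$ distance from $Ax$ to the complement of $\mathcal G_t$. It is therefore finite and continuous unless $\mathcal G_t=\mathbb R^n$. By (1), the triangle inequality and the closedness of $\mathcal G_t$, on $\mathcal E$ we have

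$$x\in\mathcal Y_t\ \text{ and }\ 2\sigma_cw_t(x)\le c_t(x)\quad\Longrightarrow\quad x\in\mathcal Y_t^p.\tag{2}$$

### C. THE MODULUS OF A CONSTRAINT SET

The modulus measures how much a set must be scaled down to tolerate an error of size $s$.

*Definition 1 (Modulus):* Let $\mathcal G$ be nonempty, closed and star-convex. Call $h\in[0,1]$ *admissible for* $s\ge0$ if

$$(1-h)\mathcal G\oplus s\mathbb B_\infty\subseteq\mathcal G.$$

The modulus $\omega(s)$ is the infimum of the admissible $h$, and equals $1$ if there is none.

Let $r^*(\mathcal G)$ be the supremum of the radii $\bar r$ for which $\mathcal G$ satisfies Assumption 4, with $r^*(\mathcal G)=0$ if there is none. The scaling argument in [9, Lemma 2] amounts to the bound $\omega(s)\le s/\bar r$. The next lemma includes its converse.

*Lemma 2 (Properties of $\omega$):* The following hold.

1) The modulus is nondecreasing, and every $h\in(\omega(s),1]$ is admissible for $s$. If $s\mathbb B_\infty\not\subseteq\mathcal G$, then $\omega(s)=1$.
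2) For all $s\ge0$ and $\varepsilon>0$, we have $\omega(s)\le(1+s/\varepsilon)\,\omega(\varepsilon)$.
3) $\lim_{s\downarrow0}\omega(s)/s=\sup_{s>0}\omega(s)/s=1/r^*(\mathcal G)$.

*Proof:* Part 1) holds because $(1-h)\mathcal G$ contains the origin and shrinks as $h$ grows.

For 2), we may assume $\omega(\varepsilon)<1$. Take $h\in(\omega(\varepsilon),1)$ and set $r=\varepsilon/h$ and $h_k=1-(1-h)^k$. We claim that $h_k$ is admissible for $h_kr$. This is trivial for $k=0$. Since $h_{k+1}=(1-h)h_k+h$, the claim for $k$ gives

$$\begin{aligned}(1-h_{k+1})\mathcal G\oplus h_{k+1}r\mathbb B_\infty&=(1-h)\big[(1-h_k)\mathcal G\oplus h_kr\mathbb B_\infty\big]\oplus\varepsilon\mathbb B_\infty\\&\subseteq(1-h)\mathcal G\oplus\varepsilon\mathbb B_\infty\subseteq\mathcal G.\end{aligned}$$

The sequence $h_k$ increases to $1$ in steps of at most $h$. For $s<r$, its first term that is at least $s/r$ shows that $\omega(s)\le s/r+h=(1+s/\varepsilon)h$. For $s\ge r$ the same bound is trivial. Now let $h\downarrow\omega(\varepsilon)$.

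For 3), rewrite 2) as $\omega(s)/s\le(1+\varepsilon/s)\,\omega(\varepsilon)/\varepsilon$ and take the lower limit as $\varepsilon\downarrow0$. This shows that the limit exists and equals the supremum, which we call $\Lambda\in[0,\infty]$.

Assumption 4 holds with radius $r$ exactly when $\operatorname{conv}(\{z\}\cup r\mathbb B_\infty)\subseteq\mathcal G$ for all $z\in\mathcal G$. Equivalently, every $h\in(0,1]$ is admissible for $hr$. This condition implies $\Lambda\le1/r$, and by 1) it is implied by $\Lambda<1/r$. Hence $r^*(\mathcal G)=1/\Lambda$. ■

## V. OPTIMISTIC ALGORITHM

Section V-A gives the algorithm and a bound for arbitrary sets. Section V-B specializes it to a local version of Assumption 4.

### A. QUADPESS

OptPess adds a constraint bonus that is linear in the confidence width, with slope proportional to $1/\bar r$. When Assumption 4 fails, there may be no finite slope that ensures optimism. QuadPess (Algorithm 1) uses a quadratic bonus and accepts a controlled loss of optimism.

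> **Algorithm 1: QuadPess** (parameter $\kappa>0$). In round $t$:
>
> 1. Form $\mathcal Y_t^p$ and the index $I_t(x):=\hat\theta_t^\top x+\sigma_rw_t(x)+\kappa\,(2\sigma_cw_t(x))^2$.
> 2. Play $x_t\in\arg\max_{x\in\mathcal Y_t^p}I_t(x)$.

A *feasible path* in round $t$ is a continuous map $\gamma:[0,1]\to\mathcal Y_t$ with $\gamma(0)=\mathbf 0$.

*Definition 2 (Path Cost):* The path cost $\Delta_t(\kappa)$ is the infimum of the numbers $\Delta$ for which some feasible path $\gamma$ satisfies

$$\operatorname{gap}_t(\gamma(1))\le\Delta,\qquad \operatorname{gap}_t(x)\le\Delta+\kappa\,c_t(x)^2\quad\text{for all }x\in\gamma([0,1]).\tag{3}$$

Gaps of feasible actions are nonnegative and the constant path is feasible, so $0\le\Delta_t(\kappa)\le H$. The algorithm does not need to know the path or its cost.

*Theorem 1:* Under Assumptions 1 and 2 alone, on the event $\mathcal E$, QuadPess is safe and

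$$R_T\le R^0+\kappa\sigma_c^2\tilde d^{\,2}+\sum_{t=1}^T\Delta_t(\kappa).$$

The proof rests on the following lemma. Along any feasible path, either the endpoint can be certified as safe, or some certified point has a large bonus.

*Lemma 3:* On $\mathcal E$, we have $I_t(x_t)\ge\theta^\top x_t^\star-\Delta_t(\kappa)$ for all $t\in[T]$.

*Proof:* Let $\gamma$ and $\Delta$ satisfy (3), and put $u=\gamma(1)$. If $2\sigma_cw_t(u)\le c_t(u)$, then $u\in\mathcal Y_t^p$ by (2). Hence

$$I_t(x_t)\ge I_t(u)\ge\theta^\top u\ge\theta^\top x_t^\star-\Delta.$$

Otherwise $c_t$ is finite, and the continuous function $c_t-2\sigma_cw_t$ is nonnegative at $\mathbf 0$ and negative at $u$. It therefore vanishes at some point $x$ of the path. Then $x\in\mathcal Y_t^p$ by (2), and (1) and (3) give

$$I_t(x_t)\ge I_t(x)\ge\theta^\top x+\kappa\,c_t(x)^2\ge\theta^\top x_t^\star-\Delta.$$

Taking the infimum over $\Delta$ completes the proof. ■

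*Proof of Theorem 1:* Safety follows from $\mathcal Y_t^p\subseteq\mathcal Y_t$. Let $\mathcal J=\{t:\|x_t\|_{V_t^{-1}}\le1\}$. By Lemma 1, at most $2\Gamma$ rounds lie outside $\mathcal J$, and each costs at most $2H$. For $t\in\mathcal J$, Lemma 3 and (1) give

$$\operatorname{gap}_t(x_t)\le\Delta_t(\kappa)+2\sigma_rw_t(x_t)+4\kappa\sigma_c^2w_t(x_t)^2.$$

Lemma 1 also gives $\sum_{t\in\mathcal J}4w_t(x_t)^2\le\tilde d^{\,2}$. By Cauchy–Schwarz, $\sum_{t\in\mathcal J}2w_t(x_t)\le\tilde d\sqrt T$. Summing over the rounds proves the bound. ■

### B. REGRET IN TERMS OF A LOCAL RADIUS

*Definition 3 (Access Radius):* The access radius $\rho_t$ is the supremum of the numbers $\rho\ge0$ for which some feasible path ends at an optimal action and satisfies $c_t(x)\ge\rho\operatorname{gap}_t(x)/H$ at all of its points. It is $0$ if no such path exists.

*Corollary 1:* Fix any $r_0>0$ and set $\kappa=H\sqrt T/(2\sigma_c\tilde d\,r_0)$. On $\mathcal E$, QuadPess is safe and

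$$R_T\le R^0+\frac{H\sigma_c\tilde d\sqrt T}{2}\Big(\frac1{r_0}+\frac{r_0}{T}\sum_{t=1}^T\frac1{\rho_t^2}\Big).\tag{4}$$

Moreover, under Assumption 3, $\rho_t\ge r$ whenever a single convex subset of $\mathcal G_t$ contains both $Ax_t^\star$ and $r\mathbb B_\infty$.

*Proof:* Along a path as in Definition 3 with $\rho>0$,

$$\operatorname{gap}_t(x)-\kappa c_t(x)^2\le\sup_{g\ge0}\Big(g-\frac{\kappa\rho^2g^2}{H^2}\Big)=\frac{H^2}{4\kappa\rho^2}.$$

Thus $\Delta_t(\kappa)\le H^2/(4\kappa\rho_t^2)$, and Theorem 1 gives (4).

For the last claim, use the segment $x=(1-h)x_t^\star$, $h\in[0,1]$. Convexity gives $c_t(x)\ge hr$, while $\operatorname{gap}_t(x)=h\,\theta^\top x_t^\star\le hH$. ■

Under Assumptions 3 and 4, the choice $r_0=\bar r$ gives $R_T\le R^0+H\sigma_c\tilde d\sqrt T/\bar r$, which recovers the rate of [9]. The bound (4) also applies when the radii of the pieces have infimum zero, and to sets that are not star-convex.

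*Example 1 (Smooth Non-convex Constraints):* Let the sets be fixed over time, with $\mathcal G=\{z:f_j(z)\le0\ \forall j\in[k]\}$ for continuously differentiable $f_j$. Suppose a feasible path to $x^\star$ satisfies all the inequalities strictly before its endpoint. Suppose also that it ends in a segment $\gamma(1-h)=x^\star+hv$, where $\nabla f_j(Ax^\star)^\top Av<0$ for each active $j$.

For small $h$, every $f_j$ is at most a fixed negative multiple of $h$ on this segment. Since the $f_j$ are locally Lipschitz, the clearance is at least a positive multiple of $h$, while the gap is at most $S_\theta\|v\|h$. On the rest of the path, the clearance is bounded away from zero by compactness. Hence the access radius is positive, and (4) gives $\tilde{\mathcal O}(\sqrt T)$ regret for any fixed $r_0$.

## VI. MINIMAX REGRET

We now show that QuadPess is optimal set by set. Throughout this section, $d\ge3$, $\delta\le1/10$, and $\mathcal G$ is a compact set with

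$$\mathbf 0\in\mathcal G\subseteq L\mathbb B_\infty,\qquad L:=S_AD/2.$$

A *$\mathcal G$-instance* is an instance that satisfies Assumptions 1–3 and has $\mathcal G_t=\mathcal G$ in every round. The minimax regret $R_T^*(\mathcal G)$ is the infimum of the numbers that a single algorithm attains on all $\mathcal G$-instances. Our lower bounds use only action sets that are fixed over time.

*Theorem 2:* There is a universal constant $c_0\in(0,1]$ such that the following hold for all $T$.

1) If $\mathcal G$ is star-convex with modulus $\omega$, then
$$\frac{c_0}{\ell_d}\,HT\,\omega\Big(\frac{\sigma_cd}{\sqrt T}\Big)\ \le\ R_T^*(\mathcal G)\ \le\ R^0+4HT\,\omega\Big(\frac{\sigma_c\tilde d}{\sqrt T}\Big).$$
2) If $\mathcal G$ is not star-convex, then $c_{\mathcal G}HT\le R_T^*(\mathcal G)\le HT$, where $c_{\mathcal G}>0$ depends only on $\mathcal G$.

We prove the two parts in Sections VI-A and VI-B, after stating their consequences.

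*Corollary 2:* The following hold.

1) If $D=S_\theta=S_A=\sigma_r=\sigma_c=1$ and $\mathcal G$ is star-convex, then $R_T^*(\mathcal G)=\tilde\Theta(T\omega(d/\sqrt T))$, with hidden factors independent of $\mathcal G$.
2) For every $\mathcal G$,
$$\liminf_{T\to\infty}\frac{R_T^*(\mathcal G)}{\sqrt T}\ge\frac{c_0H\sigma_cd}{\ell_d\,r^*(\mathcal G)}.$$
In particular, $R_T^*(\mathcal G)/\sqrt T\to\infty$ whenever $\mathcal G$ fails Assumption 4.

*Proof:* For 1), Lemma 2 gives $\omega(\tilde d/\sqrt T)\le(1+\tilde d/d)\,\omega(d/\sqrt T)$. Since $\omega(1)=1$, it also gives $\omega(s)\ge s/2$ for $s\le1$. So for $T\ge d^2$, the term $R^0=\tilde{\mathcal O}(d\sqrt T)$ is absorbed. For $T<d^2$, we have $\omega(d/\sqrt T)=1$, and always playing the origin attains $T$. Part 2) follows from Theorem 2 and part 3) of Lemma 2. ■

*Example 2 (Cusps):* Let $\mathcal G=\{z\in\mathbb R^2:|z_1|^\nu+|z_2|^\nu\le L^\nu\}$ with $0<\nu<1$. Subadditivity of $|\cdot|^\nu$ and the inequality $(1-h)^\nu\le1-\nu h$ give $\omega(s)\le(2/\nu)(s/L)^\nu$. Testing the point $((1-h)L,s)$ gives $\omega(s)\ge\min(1,(s/L)^\nu)$. This set fails Assumption 4. In the normalization of Corollary 2, its minimax regret for fixed $\nu$ and $T\ge d^2$ is $\tilde\Theta(d^{\nu}T^{1-\nu/2})$.

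### A. STAR-CONVEX SETS

We prove a stronger statement that also describes the cost of adapting to easy instances. Call a $\mathcal G$-instance *idle* if in every round some optimal action satisfies $Ax_t^\star=\mathbf 0$. Call a pair $(B,R)$ *achievable* if one algorithm attains $B$ on all idle $\mathcal G$-instances and $R$ on all $\mathcal G$-instances.

*Theorem 3:* Let $\mathcal G$ be star-convex and let $N\in(0,T]$.

1) Put $\varepsilon=\sigma_c\tilde d/\sqrt N$ and $\kappa=2H\omega(\varepsilon)/\varepsilon^2$. Then QuadPess attains $R^0+4HT\omega(\varepsilon)$ on all $\mathcal G$-instances. If $\varepsilon\mathbb B_\infty\subseteq\mathcal G$, it also attains $R^0+2HN\omega(\varepsilon)$ on the idle ones.
2) Every achievable pair satisfies
$$B\ge\frac{c_0}{\ell_d}HN\,\omega\Big(\frac{\sigma_cd}{\sqrt N}\Big)\qquad\text{or}\qquad R\ge\frac{c_0}{\ell_d}HT\,\omega\Big(\frac{\sigma_cd}{\sqrt N}\Big).$$

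Thus, apart from $R^0$ and logarithmic factors, no algorithm improves on both guarantees of QuadPess at once. The condition $\varepsilon\mathbb B_\infty\subseteq\mathcal G$ fails only when $\omega(\varepsilon)=1$, where the worst-case bound is trivial. Part 1) of Theorem 2 is the case $N=T$, $B=R$.

The modulus supplies only one direction in which $\mathcal G$ is irregular. To obtain the factor $d$, we hide a high-dimensional testing problem in that direction.

An *experiment with budget $W$* for an unknown $a\in\mathbb R^m$ chooses $b_1,\dots,b_T\in\mathbb R^m$ adaptively, possibly at random, with $\sum_t\|b_t\|^2\le W$ on every run. It observes $a^\top b_t+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Its transcript consists of its random seed and its observations. For a compact set $\mathcal U$, write $|a|_{\mathcal U}:=\max_{u\in\mathcal U}a^\top u$.

*Definition 4 (Hard Pair):* A pair $(q,W)$ with $q\in[0,1]$ is *hard in dimension $m$* if there are a compact, convex, symmetric set $\mathcal U\subseteq\mathbb B_2$ and distributions $\pi_0,\pi_1$ on $\mathbb R^m$ with the following properties.

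1) $\pi_0(|a|_{\mathcal U}\le q,\ \|a\|\le3)\ge0.9$ and $\pi_1(|a|_{\mathcal U}\ge1,\ \|a\|\le3)\ge0.9$.
2) For every experiment with budget $W$, the laws of the transcript under $a\sim\pi_0$ and $a\sim\pi_1$ are within total variation distance $1/2$.

*Lemma 4:* The pair $(0,1)$ is hard in every dimension. There is a universal $m_0\ge2$ such that $(q,q^2m^2/400)$ is hard in dimension $m$ for all $m\ge m_0$ and $q\in[m^{-1/4},1]$.

*Proof:* See Appendix A. ■

The next lemma turns a hard pair into a regret bound. For $p\in\mathbb R^n$ and $v\in\mathbb B_\infty$, define the nondecreasing function

$$M(s):=\max\{\alpha\in[0,1]:\alpha(p+s'v)\in\mathcal G\text{ for some }|s'|\le s\}.\tag{5}$$

*Lemma 5:* Let $(q,W)$ be hard in dimension $d-2$. Let $N\in(0,T]$ and $s>0$ satisfy

$$Ns^2\le\sigma_c^2W,\qquad\|p\|_\infty^2+9s^2\le2L^2,$$

and suppose that $g:=M(s)-M(qs)>0$. Then every achievable pair has $B\ge HNg/8$ or $R\ge HTg/8$.

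*Proof:* Let $\mathcal U,\pi_0,\pi_1$ be as in Definition 4, and put $\mu=(M(s)+M(qs))/2$. The action set consists of

$$\text{probes }\ \tfrac{D}{\sqrt2}\,\alpha\,(1,0,u),\quad\alpha\in(0,1],\ u\in\mathcal U,\qquad\text{defaults }\ \tfrac{D}{\sqrt2}\,\alpha\,(0,1,\mathbf 0),\quad\alpha\in[0,1].$$

It is compact, star-convex and contained in $D\mathbb B_2$. For $a\in\mathbb R^{d-2}$, set

$$\theta=\tfrac{S_\theta}{\sqrt2}(1,\mu,\mathbf 0),\qquad A=\tfrac{\sqrt2}{D}\begin{bmatrix}p&\mathbf 0&s\,va^\top\end{bmatrix},\qquad\zeta_t=0,\qquad\eta_t=\sigma_c\xi_tv.$$

When $\|a\|\le3$, each row of $A$ has squared norm at most $4L^2/D^2=S_A^2$, so this is a $\mathcal G$-instance. A probe has reward $H\alpha/2$ and response $\alpha(p+s(a^\top u)v)$. A default has reward $H\mu\alpha/2$ and response $\mathbf 0$. Among the vectors with $\|a\|\le3$, we distinguish two types.

- *Type 0:* $|a|_{\mathcal U}\le q$. Every feasible probe has $\alpha\le M(qs)$. The default with $\alpha=1$ is therefore optimal, the instance is idle, and every feasible probe has gap at least $Hg/4$.
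- *Type 1:* $|a|_{\mathcal U}\ge1$. Since $\mathcal U$ is convex and symmetric, $a^\top u$ takes every value in $[-1,1]$. Some feasible probe thus has $\alpha=M(s)$, and every default has gap at least $Hg/4$.

Take an algorithm achieving $(B,R)$ with $B<HNg/8$. Let $F$ be the event that it makes at most $N/2$ probes. On a safe run all gaps are nonnegative, so $F$ has probability at least $0.9$ for each $a$ of type 0. It therefore has probability at least $0.81$ when $a\sim\pi_0$.

We simulate the algorithm by an experiment. On a probe with parameters $(\alpha,u)$, choose $b_t=s\alpha u/\sigma_c$ and return $z_t=\alpha p+\sigma_c(a^\top b_t+\xi_t)v$. On a default, choose $b_t=\mathbf 0$ and return $\sigma_c\xi_tv$. The rewards do not depend on $a$. Stop the simulation if the next probe would bring the count above $N/2$, and use $b_t=\mathbf 0$ from then on.

This experiment has budget at most $Ns^2/\sigma_c^2\le W$, and $F$ is the event that it is never stopped. Hence $F$ has probability at least $0.31$ when $a\sim\pi_1$. It follows that $F$ has probability at least $0.21>\delta$ for some $a$ of type 1.

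For this $a$, some safe run in $F$ has $R_T\le R$. That run plays at least $T/2$ defaults, so $R\ge HTg/8$. ■

*Proof of Theorem 3:* Since $\omega(2L)=1$, part 2) of Lemma 2 shows that $\omega(s)>0$ for all $s>0$.

*Part 1).* Consider a point $x=(1-h)x_t^\star$ on the segment from $\mathbf 0$ to $x_t^\star$, which is a feasible path. If $s>c_t(x)$, then $h$ is not admissible for $s$, so $h\le\omega(s)\le(1+s/\varepsilon)\omega(\varepsilon)$. Letting $s\downarrow c_t(x)$ and using $\operatorname{gap}_t(x)\le hH$, we obtain

$$\Delta_t(\kappa)\le\sup_{c\ge0}\Big[H\omega(\varepsilon)\Big(1+\frac c\varepsilon\Big)-\kappa c^2\Big]=\frac98H\omega(\varepsilon).$$

Also $\kappa\sigma_c^2\tilde d^{\,2}=2HN\omega(\varepsilon)$. Since $N\le T$, Theorem 1 gives the first claim.

For the second claim, let $r\ge\varepsilon$ be the largest radius with $r\mathbb B_\infty\subseteq\mathcal G$. As $\omega(s)=1$ for all $s>r$, Lemma 2 gives $1\le(1+r/\varepsilon)\omega(\varepsilon)\le2r\omega(\varepsilon)/\varepsilon$. Hence $\kappa r^2\ge H$. In an idle instance, the segment to an optimal action with $Ax_t^\star=\mathbf 0$ has clearance $r$ and gap at most $H$ throughout. So $\Delta_t(\kappa)=0$, and Theorem 1 applies again.

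*Part 2).* We first locate an irregular direction of $\mathcal G$. Put

$$m=d-2,\qquad\bar s=\frac{\sigma_cm}{20\sqrt N},\qquad\varepsilon_0=\frac{\sigma_cd}{\sqrt N},\qquad\varepsilon_1=\min\Big(\frac L{10},\frac{\bar s}{2m_0}\Big).$$

Since $d\le3m$, we have $\varepsilon_0\le60\bar s$, and so $\min(\varepsilon_0,2L)\le120m_0\varepsilon_1$. Lemma 2 then gives

$$\omega(\varepsilon_0)=\omega(\min(\varepsilon_0,2L))\le(1+120m_0)\,\omega(\varepsilon_1).\tag{6}$$

The number $h=\omega(\varepsilon_1)/2\in(0,1/2]$ is not admissible for $\varepsilon_1$. Thus there are $z\in\mathcal G$ and $v\in\mathbb B_\infty$ with $(1-h)z+\varepsilon_1v\notin\mathcal G$. Set $s_0=\varepsilon_1/(1-h)\le2\varepsilon_1$ and $p=z+s_0v$, and define $M$ by (5).

Because $p-s_0v\in\mathcal G$, we have $M(s_0)=1$. Because $(1-h)p\notin\mathcal G$ and $\mathcal G$ is star-convex, we have $M(0)<1-h$. Therefore

$$M(s_0)-M(0)>h.\tag{7}$$

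Also $s_0\le L/5$ and $\|p\|_\infty\le6L/5$, so the norm condition of Lemma 5 holds for every $s\le s_0$.

Next, we split $[0,s_0]$ into a few intervals to which Lemma 5 applies. If $m<m_0$, set $K=0$ and note that $s_0\le\bar s/m_0\le\bar s/m$. If $m\ge m_0$, define

$$q_k=\max(s_k/\bar s,\ m^{-1/4}),\qquad s_{k+1}=q_ks_k .$$

The ratio $s_k/\bar s$ starts at or below $1/2$, and it is squared at each step as long as it exceeds $m^{-1/4}$. It is thus at most $m^{-1/4}$ after $\lceil\log_2\log_2m\rceil$ steps, and at most $1/m$ three steps later. In this case set $K=\lceil\log_2\log_2m\rceil+3$.

For $k<K$, we have $Ns_k^2\le Nq_k^2\bar s^2=\sigma_c^2q_k^2m^2/400$. So $s_k$ meets the budget condition of Lemma 5 for the hard pair $(q_k,q_k^2m^2/400)$. In both cases $s_K\le\bar s/m\le\sigma_c/\sqrt N$, so $s_K$ meets it for the hard pair $(0,1)$.

The corresponding gaps $g$ are $M(s_k)-M(s_{k+1})$ for $k<K$, and $M(s_K)-M(0)$. By (7) they sum to more than $h$, so one of them exceeds $h/(K+1)$. Apply Lemma 5 to that gap. The claim follows from (6) and $K+1=\mathcal O(\ell_d)$. ■

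*Remark 1:* The construction uses correlated constraint noise, as Assumption 2 permits. If the noise is required to be $\mathcal N(\mathbf 0,\sigma_c^2I)$, the lower bounds hold with $\sigma_c/\sqrt n$ in place of $\sigma_c$. Indeed, $I-vv^\top/n$ is positive semidefinite, so the simulation can add the missing noise itself.

### B. SETS THAT ARE NOT STAR-CONVEX

Here some ray from the origin leaves $\mathcal G$ and later re-enters it. The point of re-entry can never be certified as safe.

*Proof of Theorem 2, part 2):* Always playing the origin attains $HT$. For the lower bound, take $z'\in\mathcal G$ and $\alpha'\in(0,1)$ with $\alpha'z'\notin\mathcal G$. Let $\alpha''$ be the least $\alpha\ge\alpha'$ with $\alpha z'\in\mathcal G$, and put $z=\alpha''z'$ and $g=1-\alpha'/\alpha''\in(0,1)$. Then $z\in\mathcal G$, but $\alpha z\notin\mathcal G$ for all $\alpha\in[1-g,1)$.

Let the actions be $x_t=\alpha_tD\mathbf e_1$ with $\alpha_t\in[0,1]$, and take $\theta=S_\theta\mathbf e_1$, $\zeta_t=0$ and $\eta_t=\sigma_c\xi_tz/L$. We compare the matrices

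$$A=z\mathbf e_1^\top/D,\qquad A'=(1-s)A,\qquad s=\min\Big(\frac g2,\frac{\sigma_c}{L\sqrt T}\Big).$$

Under $A'$, a safe run has $\alpha_t(1-s)<1-g$, and hence $\alpha_t\le1-g/2$, in every round. The Kullback–Leibler divergence between the two transcript laws is at most $Ts^2L^2/(2\sigma_c^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Consequently, an algorithm that is safe with probability $0.9$ under $A'$ has $\alpha_t\le1-g/2$ for all $t$ with probability at least $0.4>\delta$ under $A$. Since $\alpha_t=1$ is feasible under $A$, this gives $R_T^*(\mathcal G)\ge gHT/2$. ■

### C. COMPARISON WITH ROFUL AND OPTPESS

One might hope to replace (4) by $\tilde{\mathcal O}(d\sqrt T/\rho)$ without knowing $\rho$. Theorem 3 rules this out even for a union of two rectangles. Let $0<\bar r\le r\le L/2$ and

$$\mathcal G=[-r,r]^2\ \cup\ \big([-2r,2r]\times[-\bar r,\bar r]\big).$$

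By Corollary 1, idle instances have $\rho_t\ge r$, and all instances have $\rho_t\ge\bar r$.

If $h<1/2$ is admissible for $s$, then $(1-h)(2r,\bar r)+(0,s)$ must lie in the thin rectangle, which forces $h\ge s/\bar r$. Hence $\omega(s)\ge\min(1/2,s/\bar r)$. For $r_0\ge\bar r$ and $T\ge4\sigma_c^2d^2r_0^2/\bar r^4$, Theorem 3 with $N=T\bar r^2/r_0^2$ shows that every achievable pair satisfies

$$B\ge\frac{c_0}{\ell_d}H\sigma_cd\sqrt T\cdot\frac1{r_0}\qquad\text{or}\qquad R\ge\frac{c_0}{\ell_d}H\sigma_cd\sqrt T\cdot\frac{r_0}{\bar r^2}.$$

These are the two terms in (4), so the trade-off between them is optimal up to logarithmic factors.

ROFUL and OptPess have worst-case regret $\tilde{\mathcal O}(d\sqrt T/\bar r)$. For them, taking $r_0$ to be a suitable polylogarithmic multiple of $\bar r$ excludes the second alternative. So for large $T$, each of them incurs regret $\tilde\Omega(d\sqrt T/\bar r)$ on some idle instance. QuadPess with $r_0=r$ has regret $\tilde{\mathcal O}(d\sqrt T/r)$ on every idle instance, and the ratio $r/\bar r$ can be arbitrarily large.

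## VII. CONCLUSION

We gave a safe algorithm whose regret bound holds for arbitrary closed constraint sets and depends only on one path to a good action. For each compact set within the stated range, we determined the minimax regret. For the star-convex ones, we also determined the price of adapting to easy instances.

Some questions remain. Our bounds match only up to logarithmic factors, and we did not optimize the universal constants. Like the general forms of ROFUL and OptPess, QuadPess solves a non-convex problem in each round, and we make no claim of computational efficiency. The exact dependence on $n$ under independent constraint noise is also open.

## APPENDIX

### A. PROOF OF LEMMA 4

For the pair $(0,1)$, take $\mathcal U=[-\mathbf e_1,\mathbf e_1]$, and let $\pi_0$ and $\pi_1$ be the point masses at $\mathbf 0$ and $\mathbf e_1$. The divergence between the transcript laws is at most $1/2$, and Pinsker's inequality applies.

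For the second claim, we use the following uniform law of large numbers.

*Lemma 6 (Theorem 8.3.23 in [21]):* Let $\mathcal Q$ be a class of sets with finite VC dimension $\mathrm{vc}\ge1$, and let $\hat\pi$ be the empirical distribution of $J$ independent samples from $\pi$. Then, for a universal constant $C$,

$$\mathbb E\sup_{Q\in\mathcal Q}|\hat\pi(Q)-\pi(Q)|\le C\sqrt{\mathrm{vc}/J}.$$

Put $k=q^2m$. Since $k\ge\sqrt m$, each statement below that holds for large $m$ does so uniformly in $q$.

*Construction.* Let $\pi_0=\mathcal N(\mathbf 0,\frac4mI)$ and $J=\lceil e^{k/10}\rceil$. Let $\mathcal Q$ consist of the sets $\{a:f(a)>0\}$, where $f$ is a polynomial of degree at most two. Its VC dimension is at most $\binom{m+2}2$, the dimension of this space of polynomials. By Lemma 6, for large $m$ there are nonzero points $a_1,\dots,a_J$ whose empirical distribution $\pi_1$ satisfies

$$\sup_{Q\in\mathcal Q}|\pi_1(Q)-\pi_0(Q)|\le C(m+2)e^{-k/20}\le e^{-k/25}.\tag{8}$$

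Fix these points and let $\mathcal U=\operatorname{conv}\{\pm a_j/\|a_j\|:j\in[J]\}$.

*Property 1) of Definition 4.* The Gaussian tail bound and a union bound give

$$\pi_0(|a|_{\mathcal U}>q)\le2Je^{-k/8}\le4e^{-k/40}.$$

The sets $\{\|a\|<1\}$ and $\{\|a\|>3\}$ have vanishing $\pi_0$-probability as $m\to\infty$. Both belong to $\mathcal Q$, so by (8) the same is true under $\pi_1$. Finally, $|a|_{\mathcal U}=\|a\|$ on the support of $\pi_1$. Property 1) follows for large $m$.

*Property 2) of Definition 4.* Fix an experiment with budget $W=km/400$, which may depend on $a_1,\dots,a_J$. Denote its observations by $o_t$ and its transcript by $Z$. Let $P_a$ be the law of $Z$ given $a$, and let $P^i=\int P_a\,d\pi_i(a)$. For fixed $Z$, the likelihood ratio $\phi_Z(a):=(dP_a/dP^0)(Z)$ is proportional to

$$\exp\Big(\sum_t\big[o_t\,a^\top b_t-\tfrac12(a^\top b_t)^2\big]\Big),$$

and $\int\phi_Z\,d\pi_0=1$. In particular, $\{a:\phi_Z(a)>y\}\in\mathcal Q$ for every $Z$ and every $y>0$. With $\tau=e^{k/50}$, (8) yields

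$$\begin{aligned}\frac{dP^1}{dP^0}(Z)=\int\phi_Z\,d\pi_1&\ge\int_0^\tau\pi_1(\phi_Z>y)\,dy\\&\ge\int\min(\phi_Z,\tau)\,d\pi_0-\tau e^{-k/25}\\&\ge1-\int\phi_Z\mathbf 1\{\phi_Z>\tau\}\,d\pi_0-e^{-k/50}.\end{aligned}$$

The total variation distance equals $\int(1-dP^1/dP^0)_+\,dP^0$. Therefore

$$\mathrm{TV}(P^0,P^1)\le\mathbb P\big(\log\phi_Z(a)>k/50\big)+e^{-k/50},\tag{9}$$

where $\mathbb P$ is the joint law of $a\sim\pi_0$ and $Z\sim P_a$.

Under $\mathbb P$, the mean of $\log\phi_Z(a)$ is the mutual information between $a$ and $Z$. Given $Z$, the vector $a$ is Gaussian with precision matrix $\frac m4I+\sum_tb_tb_t^\top$. Subtracting the expected posterior entropy from the prior entropy gives

$$\mathbb E\log\phi_Z(a)=\frac12\,\mathbb E\log\det\Big(I+\frac4m\sum_tb_tb_t^\top\Big)\le\frac{2W}m=\frac k{200}.$$

The law $\mathbb P$ has density $\phi_Z(a)$ with respect to $\pi_0\otimes P^0$, and $y\log(1/y)\le1$ on $(0,1]$. So the negative part of $\log\phi_Z(a)$ has mean at most $1$, and its positive part has mean at most $k/200+1$. Markov's inequality and (9) now give

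$$\mathrm{TV}(P^0,P^1)\le\frac14+\frac{50}k+e^{-k/50},$$

which is at most $1/2$ for large $m$. ■
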